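# Multi-Agent Synthesis from Knowledge-Based Specifications with Private Outputs Is Decidable Exactly in Environments of Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knowledge-based specification constrains both what the agents of a system do and what they know. Van der Meyden and Vardi showed how to synthesize a protocol for one agent from such a specification, and asked which restrictions on the environment allow the same for several agents. We answer this question for all finite environments, assuming synchronous perfect recall. We also assume that specifications may mention the agents' observations and ask them for outputs that nobody observes. The *width* of an environment is the supremum, over all protocols, of the number of joint observation histories compatible with one state of common knowledge. In a fixed environment of finite width, realizability is decidable in doubly exponential time, for branching-time specifications with knowledge and common knowledge. In *every* environment of infinite width it is undecidable, already for linear-time specifications without nested knowledge operators. The dichotomy holds for deterministic and for nondeterministic protocols, each with its own notion of width.

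## 1 Introduction

The aim of program synthesis is to obtain a program from a description of what it should do. For a reactive program that runs alone against its environment, this can be done automatically from a formula of temporal logic [17]. For several agents, each of which sees only part of the state, it cannot. Pnueli and Rosner [18], building on work of Peterson and Reif [16], proved the problem undecidable for two agents. Much of the later literature is a search for assumptions that restore decidability.

The requirements on such systems often concern information. An agent should act as soon as it knows some fact, or should never come to know it. The logic of knowledge and time [9, 7] states these requirements directly. Van der Meyden and Vardi [12] solved the synthesis problem for this logic in the case of one agent. They asked under which restrictions on the environment their result extends to several agents, and proposed two candidates. Van der Meyden and Wilke [13] settled both. Synthesis is decidable in broadcast environments. It is undecidable in hierarchical environments, although it becomes decidable there if knowledge operators occur only positively.

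More decidable cases are known for purely temporal objectives. They include games with finitely many epistemic states up to a suitable equivalence [2, 4], games in which the state is repeatedly common knowledge [3], and games with a changing hierarchy of information [5]. These are sufficient conditions. Finkbeiner and Schewe [8] gave a necessary and sufficient condition at the level of communication architectures, which does not separate the individual environments that share an architecture. Recently, Bollig et al. [6] classified the message adversaries for which temporal synthesis is decidable, for two processes with some communication in every round. Chains of indistinguishable histories and an encoding of counters figure in their work, as they do in ours.

Our goal is to determine, for each finite environment and any number of agents, whether synthesis from knowledge-based specifications is decidable. We regard the environment as fixing how information can flow. A specification may ask the agents for additional outputs, such as decisions, which have no effect on that flow. Our main result is that, under synchronous perfect recall, a single parameter settles the matter. Count the joint observation histories that are compatible with what is common knowledge at a given moment. If this number is bounded, synthesis reduces to the single-agent problem of [12]. If it is unbounded, synthesis is undecidable. Thus there is a largest class of environments to which the theorem of van der Meyden and Vardi extends, and for a fixed environment there is no case between doubly exponential time and undecidability.

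The decidable half follows a known line of thought, in which the agents are replaced by a coordinator who holds their common information [13, 2, 15]. The difficulty is in the converse. An undecidability proof normally designs its own environment. Here the environment is given, the agents' actions may affect what they observe, and we know only that a certain quantity is unbounded.

Our main tool is a structure theorem, which says that such an environment contains one of two patterns. The first is periodic and supports a simulation of lossy counter machines, the source of undecidability used in [13]. The second comes with no periodicity and no prescribed geometry. There we make the agents describe a set of histories in a form that a temporal formula can verify. A conservation law on this set then gives an exact simulation of counter machines.

Section 2 defines the problem and states the main theorem. Section 3 proves the structure theorem. Section 4 gives the algorithm, and Section 5 the two undecidability proofs. Section 6 discusses purely temporal specifications, the recognition of finite width, and knowledge-based programs. Section 7 lists open problems.

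## 2 Definitions

We use the framework of [12]. There are $n$ agents, with finite nonempty sets of actions $ACT_1,\dots,ACT_n$. The environment has its own finite set of actions $ACT_e$. A *finite environment* is a tuple $E=\langle S,I,P_e,\tau,O_1,\dots,O_n,\pi\rangle$, where

1. $S$ is a finite set of states and $I\subseteq S$ is a nonempty set of initial states;
2. $P_e(s)\subseteq ACT_e$ is the nonempty set of actions open to the environment in state $s$;
3. $\tau(\mathbf a):S\to S$ is the effect of the joint action $\mathbf a\in ACT_e\times ACT_1\times\dots\times ACT_n$;
4. $O_i:S\to\mathcal O$ gives the observation of agent $i$, in a finite set $\mathcal O$;
5. $\pi$ interprets atomic propositions on states.

Agents have *synchronous perfect recall*. In a sequence of states $r$, the *local state* of agent $i$ at time $m$ is $r_i(m)=O_i(r(0))\cdots O_i(r(m))$. A *protocol* $P_i$ for agent $i$ maps each word in $\mathcal O^+$ to a *choice*. In the *nondeterministic regime* a choice is any nonempty subset of $ACT_i$. In the *deterministic regime* it is a singleton. We fix one regime, and all definitions and results are relative to it. A protocol is *finite-state* if a finite automaton with output computes it.

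A *run* of the joint protocol $P=\langle P_1,\dots,P_n\rangle$ is an infinite sequence $r$ with $r(0)\in I$ such that, for every $m$, we have $r(m+1)=\tau(\mathbf a)(r(m))$ for some
$$\mathbf a\in P_e(r(m))\times P_1(r_1(m))\times\dots\times P_n(r_n(m)).$$
A *point* is a pair $(r,m)$ consisting of a run and a time.

Formulae are built from atomic propositions with the Boolean connectives, the temporal operators $\bigcirc$ and $U$, the path quantifier $\exists$, the knowledge operators $K_i$, and the common knowledge operators $C_G$ for nonempty sets $G$ of agents. They are evaluated at the points of $P$. The temporal operators and the abbreviations $\Diamond,\Box$ have their usual meaning. At $(r,m)$:

- $\exists\varphi$ holds if $\varphi$ holds at $(r',m)$ for some run $r'$ that agrees with $r$ up to time $m$;
- $K_i\varphi$ holds if $\varphi$ holds at all points where agent $i$ has the local state $r_i(m)$;
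- $C_G\varphi$ holds if $\varphi$ holds at all points reachable by steps that each preserve the local state of some agent in $G$.

We write $L_i\varphi$ for $\neg K_i\neg\varphi$. A formula is *linear-time* if it does not contain $\exists$. It is an *LTL formula* if it also contains no $K_i$ or $C_G$. The protocol $P$ *realizes* $\psi$ if $\psi$ holds at $(r,0)$ for every run $r$ of $P$.

For a finite nonempty set $\Gamma$ of *private outputs*, let $E[\Gamma]$ be the following environment. The actions of agent $i$ are the pairs in $ACT_i\times\Gamma$. A state consists of a state of $E$ and a record of the agents' latest actions, which is blank initially. The state of $E$ evolves as before, regardless of the outputs. Observations depend on this component alone and are unchanged. Besides the propositions of $E$, there are propositions for the current observation of each agent, and propositions $\mathrm{did}_i(a)$ and $\mathrm{said}_i(\gamma)$ for the two parts of its latest action. This is essentially the extension used in [12, Section 5]. Some such convention is needed: if every agent has just one action, realizability is merely model checking, which is decidable for linear time and the operators $K_i$ in every finite environment [11].

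Let $\Sigma=\mathcal O^n$ and $O(s)=(O_1(s),\dots,O_n(s))$. The *view* at $(r,m)$ is the word $O(r(0))\cdots O(r(m))\in\Sigma^+$. For a word $u$ over $\Sigma$, we write $u_i$ for its projection to agent $i$, and $u_J$ for its projection to a set $J$ of agents. We write $u\sim_i v$ if $u_i=v_i$.

Let $V(P)$ be the set of views at points of $P$, and let $B_P(u)$ be the set of states at points with view $u$. Then $u\in V(P)$ iff $B_P(u)\neq\emptyset$. For $B\subseteq S$, a tuple $\alpha$ of choices and $o\in\Sigma$, put
$$\mathrm{post}(B,\alpha,o)=\{\tau(\mathbf a)(s): s\in B,\ \mathbf a\in P_e(s)\times\alpha_1\times\dots\times\alpha_n\}\cap O^{-1}(o).$$
Writing $P(u)=(P_1(u_1),\dots,P_n(u_n))$, we have
$$B_P(o)=I\cap O^{-1}(o),\qquad B_P(uo)=\mathrm{post}(B_P(u),P(u),o).\tag{1}$$
We use two further facts throughout. By perfect recall, $uo\sim_i vo'$ implies $u\sim_i v$. By König's lemma, an infinite word whose nonempty prefixes all lie in $V(P)$ is observed along some run of $P$.

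The *$G$-components* of a set of views are its connected components under the relations $\sim_i$ with $i\in G$. We omit $G$ when it contains all agents. The components of $V(P)$ are called *cells*. A fact is common knowledge among all agents just when it holds throughout the current cell.

**Definition 1.** The *width* of $E$ is the supremum of the sizes of the cells of $V(P)$, over all joint protocols $P$.

Outputs do not affect views, so $E[\Gamma]$ has the same width as $E$.

**Example 1.** An environment with one agent has width 1, however much of the state is hidden. Next, suppose that all agents see a common signal, and that under each protocol the view is determined by the initial state and the signals so far. This is the situation in broadcast environments with deterministic protocols, and the width is at most $|I|$. If every agent's local state determines the view of $k$ steps earlier, the width is at most $|\Sigma|^k$.

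**Example 2.** An alarm goes off at some time $t\geq1$, or never. Agent 1 sees a bit that changes from 0 to 1 at time $t$.

(a) If agent 2 sees nothing, the $m+1$ views at time $m$ are all related by $\sim_2$.

(b) Suppose instead that agent 2 sees a bit that changes at time $t$ or $t+1$, as in the examples of uncertain delay in [9]. Now each local state occurs in at most two views, but the $2m+1$ views at time $m$ form a chain.

In both cases the width is infinite.

We can now state the main result. In it, $H\subseteq\mathbb N$ is an r.e.-complete set fixed in Section 5.1.

**Theorem 1.** *The following hold in each regime, for finite environments with any number of agents.*

(a) *There is an algorithm that, given $E$ of finite width, $\Gamma$ and $\psi$, decides whether $\psi$ is realizable in $E[\Gamma]$, and if so constructs a finite-state realization. For fixed $E$, it runs in time doubly exponential in a polynomial of $|\Gamma|+|\psi|$.*

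(b) *For every $E$ of infinite width, there are a set $\Gamma$ and a computable sequence of formulae $\psi_z$ such that $\psi_z$ has a finite-state realization in $E[\Gamma]$ if $z\in H$, and has no realization in $E[\Gamma]$ if $z\notin H$. The formulae are linear-time, and contain neither common knowledge nor nested knowledge operators. In the deterministic regime, each contains at most one occurrence of a knowledge operator.*

In particular, a class of environments admits a synthesis algorithm for specifications with private outputs if and only if all its members have finite width.

## 3 A Characterization of Infinite Width

In this section we show that the two parts of Example 2 illustrate the only two reasons for infinite width.

**Definition 2.** A *comb* in $E$ consists of a finite-state joint protocol $P$, agents $i,j$, and words $x,u,v,w\in\Sigma^+$ such that
$$u_i=v_i=w_i,\qquad u_j\neq v_j,\qquad xu^kvw^l\in V(P)\ \text{ for all }k,l\geq0.$$

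Intuitively, agent $j$ sees an event occur, and agent $i$ may remain forever ignorant of when it did.

**Definition 3.** Let $G$ be a nonempty set of agents and let $d\geq1$. A *$(G,d)$-forest* for $P$ is a finite set $F\subseteq V(P)$, closed under nonempty prefixes, such that

1. the map $u\mapsto u_G$ is injective on $F$;
2. each local state of an agent in $G$ occurs in at most $d$ members of $F$.

We say that $E$ has *long thin chains* if, for some $G$ and $d$, the $G$-components of $(G,d)$-forests have unbounded size. The protocol may vary with the forest.

To follow the evolution of sets of views, we abstract from their past. A *frame* is a finite nonempty set with equivalence relations $\sim_1,\dots,\sim_n$, in which each element $e$ carries a nonempty set $B(e)\subseteq S$. A *rule* $\rho$ for a frame $\theta$ assigns a tuple of choices $\rho(e)$ to each element, so that $e\sim_i e'$ implies $\rho(e)_i=\rho(e')_i$.

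The elements of the *successor* frame $\theta\cdot\rho$ are the pairs $(e,o)$ for which $\mathrm{post}(B(e),\rho(e),o)$ is nonempty, and $(e,o)$ carries this set. We put $(e,o)\sim_i(e',o')$ iff $e\sim_i e'$ and $o_i=o'_i$.

Every nonempty set $X\subseteq V(P)$ of views of equal length is a frame, with the sets $B_P(u)$. The one-letter views form the *initial frame*, which does not depend on $P$.

**Lemma 1.** *Let $X$ be such a set. The protocol $P$ induces a rule $\rho$ on $X$, and $(u,o)\mapsto uo$ is an isomorphism from $X\cdot\rho$ onto the set of one-letter extensions of $X$ in $V(P)$. Every rule on $X$ is induced by a protocol that has the same views, with the same sets of states, as $P$ up to the length of $X$.*

**Proof:** The first assertion restates (1). For the second, change $P$ on the local states occurring in $X$. By (1), this affects only longer views. ∎

We also need the following criterion of Weber and Seidl.

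**Proposition 1** [19]. *Suppose that the number of accepting paths of a nondeterministic finite automaton on a word is unbounded. Then there are distinct reachable states $p,q$ and a word that labels a path from $p$ to $p$, a path from $p$ to $q$, and a path from $q$ to $q$.*

**Theorem 2.** *A finite environment has infinite width iff it has a comb or has long thin chains.*

**Proof:** In a comb, the views $xu^kvw^{t-k}$ with $0\leq k\leq t$ are distinct and related by $\sim_i$. A $G$-component of a forest is contained in a cell. So either pattern makes the width infinite.

Conversely, assume that the width is infinite. For a set $J$ of agents, a *$J$-class* is a maximal set of views in some $V(P)$ that have the same length and the same projection to $J$. The $J$-classes have unbounded size when $J$ is empty, and are singletons when $J$ contains all agents. Choose a maximal $J$ for which they have unbounded size, and let $G\neq\emptyset$ be its complement. By maximality, some $d$ bounds the size of all $(J\cup\{k\})$-classes with $k\in G$. Call the $G$-components of $J$-classes *blocks*.

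Suppose first that blocks have unbounded size. Let $F$ be the set of nonempty prefixes of the members of a block. Members of $F$ of equal length agree on $J$. Hence $F$ is a $(G,d)$-forest, and the block is one of its $G$-components. So $E$ has long thin chains.

Suppose now that blocks have bounded size. Then $J\neq\emptyset$, since otherwise blocks would be cells. Let $\Theta$ be a finite set containing one frame from each isomorphism class of blocks. We construct an automaton whose paths are the members of a $J$-class.

A *move* is a pair $\mu=(\alpha_J,o_J)$ giving a choice and a next observation for each agent in $J$. A rule $\rho$ for $\theta\in\Theta$ *fits* $\mu$ if it gives these agents the choices $\alpha_J$. The *offspring* of $\theta$ under $\mu$ and $\rho$ are the $G$-components of
$$\{(e,o')\in\theta\cdot\rho: o'_J=o_J\}.$$
By Lemma 1 and perfect recall, when a $J$-class is extended by a move, the blocks of the new class are exactly the offspring of the old blocks. By the second part of Lemma 1, all offspring are isomorphic to members of $\Theta$. Fix such isomorphisms.

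There are finitely many $J$-classes of one-letter views. Fix one, $X_0$, from which arbitrarily large $J$-classes descend, and identify its blocks with members of $\Theta$.

A *letter* consists of a move $\mu$ together with a rule $\rho_\theta$ fitting $\mu$ for each $\theta\in\Theta$. The automaton $\mathcal A$ reads letters. Its states are the triples $(\theta,e,o)$ with $e\in\theta\in\Theta$ and $o\in\Sigma$, and all are accepting. Each $o\in X_0$ gives an initial state $(\theta,e,o)$, where $e\in\theta$ represents $o$ in its block. On a letter, $\mathcal A$ may go from $(\theta,e,o)$ to $(\theta',e',o')$ if the pair $(e,o')$ belongs to one of the offspring of $\theta$ under $\mu$ and $\rho_\theta$, and is represented there by $e'\in\theta'$.

Every finite or infinite word of letters is implemented by a joint protocol, as follows. The agents in $J$ make the choices listed in the word. An agent $k\in G$ maintains a frame $\theta$ and a $\sim_k$-class of $\theta$, starting with those determined by its first observation in $X_0$. It makes the choice that the current rule $\rho_\theta$ assigns to this class. Suppose that it then observes $a$. The pairs $(e,o')\in\theta\cdot\rho_\theta$ with $e$ in its class, $o'_J=o_J$ and $o'_k=a$ form a single $\sim_k$-class in one of the offspring, and the agent passes to that class. If there is no such class, initially or later, it makes a fixed choice from then on.

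By induction, reading off third components is a bijection from the paths of $\mathcal A$ on a prefix of the word to the $J$-class that descends from $X_0$ under the moves of that prefix. Moreover, if the word is ultimately periodic, the protocol is finite-state.

We claim that the number of paths of $\mathcal A$ on a word is unbounded. The point to check is that nothing is lost by treating isomorphic blocks alike. Let $X$ be a $J$-class of an arbitrary protocol, descending from $X_0$ by the moves $\mu_1,\dots,\mu_t$. Put $f_t(\theta)=|\theta|$. For $s=t,\dots,1$, let $f_{s-1}(\theta)$ be the maximum, over the rules fitting $\mu_s$, of the sum of $f_s$ over the offspring of $\theta$. By downward induction, a block of type $\theta$ at time $s$ has at most $f_s(\theta)$ descendants in $X$. So $|X|$ is at most the sum of $f_0$ over the blocks of $X_0$. The word formed from these moves and maximizing rules has exactly that many paths. This proves the claim.

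Proposition 1 now gives states $p\neq q$, a word $\sigma$ leading to $p$, and a nonempty word $\eta$ labelling paths $p\to p$, $p\to q$ and $q\to q$. Let $P$ be the finite-state protocol implementing $\sigma\eta^\omega$. Let $x$ be the view read along the path to $p$. Let $u,v,w$ be the observations read along the other three paths, omitting their first states.

Then $xu^kvw^l\in V(P)$ for all $k,l$. The word $\eta$ dictates the observations of $J$, so $u_i=v_i=w_i$ for any $i\in J$. A path is determined by its first state, its label and its observations. Since $p\neq q$, it follows that $u\neq v$, so $u_j\neq v_j$ for some $j$. We have found a comb. ∎

## 4 An Algorithm for Finite Width

We prove Theorem 1(a) by a reduction to the single-agent case.

**Proposition 2** [12, Section 4.3]. *For one agent in the nondeterministic regime, realizability in a finite environment $E$ of a formula $\psi$ with the operators $\bigcirc,U,\exists,K$ is decidable in time exponential in a polynomial of $\|E\|$ and $2^{|\psi|}$. If $\psi$ is realizable, the algorithm returns a finite-state realization.*

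**Proof of Theorem 1(a):** In this proof, states, frames and cells refer to $E[\Gamma]$. Start with the components of the initial frame, and repeatedly add the components of $\theta\cdot\rho$ for all frames $\theta$ already found and all rules $\rho$. Keep one representative of each isomorphism class. By Lemma 1 and perfect recall, this enumerates exactly the cells, up to isomorphism. The enumeration therefore ends iff the width is finite.

Let $\Theta$ be the result and let $W$ be the width. Take the elements of $\theta\in\Theta$ to be $1,\dots,|\theta|$. Number the components of the initial frame and of each $\theta\cdot\rho$, and fix isomorphisms from them to members of $\Theta$.

Let $\Phi$ be the set of subformulae of $\psi$ of the form $K_i\varphi$ or $C_G\varphi$. We define an environment $E^\#$ for a single agent, the *coordinator*. An action of the coordinator is a pair of tables $(A,\beta)$.

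- For each agent $i$ and each $h\leq W$, the entry $A(i,h)$ is a choice of agent $i$. On $\theta$ this induces the rule $\rho(e)_i=A(i,h)$, where $h$ is the least element with $h\sim_i e$. Every rule is induced by some table.
- For each $\chi\in\Phi$ and $h\leq W$, the entry $\beta(\chi,h)$ is a bit. It is a claim about the truth of $\chi$ at element $h$.

A state of $E^\#$ consists of a frame $\theta\in\Theta$, a component number $c$, an element $e\in\theta$ and a state $s\in B(e)$. It also records the previous action and the previous element, and this record is blank initially. The coordinator observes $(\theta,c)$.

Each initial state $s$ of $E[\Gamma]$ gives an initial state of $E^\#$, in which $(\theta,c,e)$ locates $O(s)$ in the initial frame. In a step with induced rule $\rho$, the environment selects $\mathbf a\in P_e(s)\times\rho(e)_1\times\dots\times\rho(e)_n$. (Formally, it proposes an action for every agent, and a proposal outside the agent's choice is replaced by a fixed member of that choice.) The new state has $s'=\tau(\mathbf a)(s)$, and $(\theta',c',e')$ locates $(e,O(s'))$ in $\theta\cdot\rho$.

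A deterministic protocol $Q$ for the coordinator determines a joint protocol $P$. Indeed, by induction on time, the reachable local states of the coordinator correspond bijectively to the cells of $V(P)$, each cell being identified with the frame last observed. We let $P$ act on a cell by the rule that $Q$ selects there. This is consistent, because a local state of an agent occurs in at most one cell. The correspondence has three properties.

1. Every joint protocol arises in this way, on the local states that occur. The table $\beta$ may be chosen freely for each cell.
2. Projection to $s$ is a bijection from the runs of $Q$ to those of $P$, and it preserves agreement up to each time. The element $e$ represents the current view. Two points are indistinguishable to the coordinator iff their views lie in the same cell.
3. If $Q$ is finite-state, so is $P$. Agent $i$ stores the state of $Q$, the frame $\theta$ and its own $\sim_i$-class. Its next observation determines a $\sim_i$-class of $\theta\cdot\rho$, and hence the coordinator's next observation.

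It remains to translate $\psi$. Let the proposition $b(\chi,h)$ say that the recorded action has $\beta(\chi,h)=1$. Let $b(\chi)$ say the same with $h$ the recorded element. Write $\varphi^\flat$ for the result of replacing each maximal subformula $\chi\in\Phi$ of $\varphi$ by $\bigcirc b(\chi)$. The propositions of $E[\Gamma]$ are evaluated at $s$.

Let $\mathrm{near}(\chi,h)$ say that $h\in\theta$ and $e\sim_i h$, if $\chi=K_i\varphi$. Let it say that $h\in\theta$ and $e$ is in the $G$-component of $h$, if $\chi=C_G\varphi$. In either case write $\varphi_\chi$ for $\varphi$. Define $\psi^\#$ to be
$$\psi^\flat\ \wedge\ \bigwedge_p\Box\neg(\exists{\bigcirc}p\wedge\exists{\bigcirc}\neg p)\ \wedge\bigwedge_{\chi\in\Phi,\ h\leq W}\Box\Big({\bigcirc}b(\chi,h)\leftrightarrow K\big(\mathrm{near}(\chi,h)\to\varphi_\chi^\flat\big)\Big),$$
where $p$ ranges over the bits of a binary code for the recorded action.

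Suppose that $Q$ realizes $\psi^\#$. The second conjunct makes $Q$ deterministic on its reachable local states, so it determines a joint protocol $P$. The third conjunct and property 2 show, by induction on the subformulae $\varphi$ of $\psi$, that $\varphi$ and $\varphi^\flat$ agree at corresponding points. Hence $P$ realizes $\psi$.

Conversely, suppose that $P$ realizes $\psi$. The truth of a formula in $\Phi$ depends only on the view. Let $\beta(\chi,h)$ be its truth value at element $h$ of the cell, and 1 if there is no such element. The resulting coordinator protocol realizes $\psi^\#$.

For fixed $E$, the size of $\psi^\#$ is polynomial in $|\Gamma|+|\psi|$, and $E^\#$ can be built in time exponential in such a polynomial. Proposition 2 and property 3 complete the proof. ∎

## 5 Undecidability for Infinite Width

Section 5.1 fixes the counter machines that we simulate, and Section 5.2 explains how outputs serve as labels on local states. Sections 5.3 and 5.4 treat the two patterns of Theorem 2.

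### 5.1 Counter Machines

A counter machine is a finite directed graph whose edges, called *transitions*, carry operations $\mathit{inc}_c$, $\mathit{dec}_c$, $\mathit{zero}_c$ or $\mathit{skip}$. Let $\Delta_c(\delta)\in\{-1,0,1\}$ be the effect of transition $\delta$ on counter $c$. A *lossy computation* is a path $\delta_0\delta_1\cdots$ from the initial state, together with values $\nu_c(t)\in\mathbb N$, such that $\nu_c(0)=0$ and

- $\nu_c(t)=0$ if $\delta_t$ carries $\mathit{zero}_c$;
- $\nu_c(t+1)\leq\nu_c(t)+\Delta_c(\delta_t)$.

In particular, only a positive counter can be decremented. The computation is *exact* if equality always holds in the second condition.

By Minsky's theorem [14], there is a two-counter machine whose halting problem on inputs $(z,0)$ is r.e.-complete. Adding a loading phase and a final phase that empties the counters, we obtain a machine $M$ with the following properties.

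- The transitions from the initial state $q_0$ are a $\mathit{skip}$ loop, an $\mathit{inc}_1$ loop called $\mathit{load}$, and a $\mathit{skip}$ transition called $\mathit{go}$. After $\mathit{go}$, the state $q_0$ is unreachable.
- The halting state $q_h$ has no outgoing transitions. It can be entered only by $\mathit{zero}_1$ followed immediately by $\mathit{zero}_2$.
- The set $H$ of those $z$ for which some exact computation reaches $q_h$ with exactly $z$ loads is r.e.-complete.

For lossy computations we use a budget counter, an idea that we take from Mayr [10]. The machine $M'$ has a third counter and a new initial state, with an $\mathit{inc}_3$ loop and a $\mathit{skip}$ transition to $q_0$. Using new intermediate states, each increment of $M$ is preceded by $\mathit{dec}_3$, and each decrement of $M$ is followed by $\mathit{inc}_3$. Finally, a $\mathit{skip}$ transition called $\mathit{restart}$ leads from $q_h$ to $q_0$. A computation of $M'$ is *$z$-recurrent* if it restarts infinitely often, with exactly $z$ loads between each restart and the next $\mathit{go}$.

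**Lemma 2.** *If $z\in H$, then $M'$ has an exact $z$-recurrent computation whose transitions and values are ultimately periodic. If $M'$ has a lossy $z$-recurrent computation, then $z\in H$.*

**Proof:** For the first assertion, raise counter 3 to the largest value of $\nu_1+\nu_2$ in the halting computation, and then repeat that computation forever.

For the second, note that the effects on $\nu_1+\nu_2+\nu_3$ cancel between consecutive restarts. So this sum never increases from one restart to the next, and it decreases if there is a loss in between. Some round is therefore free of losses. It starts with $\nu_1=\nu_2=0$, because of the tests before $q_h$. Ignoring counter 3, it is an exact halting computation of $M$ with $z$ loads. ∎

Given mutually exclusive conditions $\mathit{load}$ and $\mathit{go}$ on points, define
$$\mathrm{Count}_0=\neg\mathit{load}\;U\;\mathit{go},\qquad \mathrm{Count}_{z+1}=(\neg\mathit{load}\wedge\neg\mathit{go})\;U\;(\mathit{load}\wedge{\bigcirc}\mathrm{Count}_z).$$
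The formula $\mathrm{Count}_z$ says that $\mathit{go}$ eventually holds, and that $\mathit{load}$ holds exactly $z$ times before it first does. It is the only part of our specifications that depends on $z$.

### 5.2 Labelled Protocols

Let $\Lambda$ be a finite set. A *labelled protocol* is a joint protocol $P$ for $E$ together with functions $\lambda_i:\mathcal O^+\to\Lambda$. Let $\Gamma$ consist of the pairs $(\lambda,\alpha)$, where $\lambda\in\Lambda$ and $\alpha$ is a choice of some agent. Define $\mathrm{Honest}$ to be
$$\bigwedge_i\Box\bigvee_{(\lambda,\alpha)}\Big(K_i{\bigcirc}\mathrm{said}_i(\lambda,\alpha)\wedge\bigwedge_{a\in\alpha}L_i{\bigcirc}\mathrm{did}_i(a)\wedge\bigwedge_{a\in ACT_i\setminus\alpha}\neg L_i{\bigcirc}\mathrm{did}_i(a)\Big),$$
where $\alpha$ ranges over the choices of agent $i$. In the deterministic regime we erase the operators $K_i$ and $L_i$, which are then redundant.

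A protocol for $E[\Gamma]$ realizes $\mathrm{Honest}$ iff, on the local states $y$ that occur, it has the form
$$y\mapsto P_i(y)\times\{(\lambda_i(y),P_i(y))\}$$
for a labelled protocol. In that case the formulae ${\bigcirc}\mathrm{said}_i(\gamma)$ give access to the current labels and choices, which depend only on the view. Hence any condition on the observations, labels and choices at a fixed number of consecutive instants can be written in LTL.

Both specifications below include $\mathrm{Honest}$ as a conjunct, so we reason about labelled protocols.

### 5.3 Combs

**Proposition 3.** *If $E$ has a comb, then the conclusion of Theorem 1(b) holds for $E$.*

**Proof:** Let $P,i,j,x,u,v,w$ be a comb, and put $\ell=|u|$ and $\xi=x_iu_i^\omega$. *Checkpoint* $t$ is the time at which views have length $|x|+t\ell$. At that time we single out the following local states of agent $j$:
$$y_t=x_ju_j^t,\qquad y_{k,t}=x_ju_j^kv_jw_j^{t-k-1}\quad(0\leq k<t).$$
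They are pairwise distinct, since $u_j\neq v_j$. We call $y_t$ the *spine* and $y_{k,t}$ the $k$th *tooth*. Agent $i$ will announce a computation of $M'$, and the value of a counter will be a number of teeth.

The labels of agents $i$ and $j$ include the state of a fixed deterministic finite automaton that reads the agent's own observations. An LTL conjunct ensures that these states are initialized and updated correctly. With suitable automata, we can then express the following conditions:

- $\mathit{on}$: the local state of $i$ is a prefix of $\xi$;
- $\mathit{chk}$: the local state of $i$ is in $x_iu_i^*$;
- $\mathit{spine}$ and $\mathit{tooth}$: the local state of $j$ is of the form $y_t$ or $y_{k,t}$, respectively.

The label of $i$ also contains a transition of $M'$. The conditions $\mathit{inc}_c$, $\mathit{dec}_c$, $\mathit{zero}_c$, $\mathit{load}$, $\mathit{go}$ and $\mathit{restart}$ say that $\mathit{chk}$ holds and that this transition is of the named kind. The label of $j$ also contains a colour in $\{0,1,2,3\}$ and a flag $\mathit{quit}$. For $c=1,2,3$, let $\mathit{unit}_c$ say that $\mathit{tooth}$ holds and the colour is $c$.

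The remaining conjuncts of $\psi_z$ are these, with (C2) and (C3) taken for each $c$.

**(C1)** The transitions announced at the successive instants satisfying $\mathit{chk}$ form a path from the initial state of $M'$. (This is an LTL condition, since these instants are $\ell$ steps apart.)

**(C2)** $\Box\big(\mathit{chk}\wedge{\bigcirc}^\ell(\mathit{chk}\wedge\mathit{unit}_c)\to(\mathit{unit}_c\wedge\neg\mathit{quit})\vee(\mathit{spine}\wedge\mathit{inc}_c)\big)$.

**(C3)** $\Box(\mathit{zero}_c\to\neg\mathit{unit}_c)$.

**(C4)** $\Box(\mathit{on}\to L_i\chi_z)$, where $\chi_z$ is
$$\Box\mathit{on}\wedge\Box\Diamond\mathit{restart}\wedge\Box(\mathit{restart}\to\mathrm{Count}_z)\wedge\bigwedge_c(\mathit{dec}_c\to\mathit{unit}_c\wedge\mathit{quit}).$$

Outside $\mathrm{Honest}$, there is just one occurrence of a knowledge operator.

Suppose that a labelled protocol realizes $\psi_z$. Its underlying protocol $P'$ need not be $P$. However, the first letter of $x$ is a view under every protocol, so $\mathit{on}$ holds at some initial point. By (C4), there is a run on which agent $i$ observes $\xi$. By (C1) and (C4), the transitions $\delta_t$ announced at $x_iu_i^t$ form a path of $M'$ with infinitely many restarts, each followed by exactly $z$ loads before the next $\mathit{go}$.

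Let $N_c(t)$ be the set of $k<t$ such that $y_{k,t}$ has colour $c$ and occurs together with $x_iu_i^t$ in some view of $V(P')$. Consider $k\in N_c(t+1)$, and a run through a view that witnesses this. At checkpoint $t$ of this run, agent $j$ is in state $y_{k,t}$ if $k<t$, and in state $y_t$ if $k=t$. So (C2) leaves two possibilities: either $k\in N_c(t)$ and $y_{k,t}$ does not have the flag $\mathit{quit}$, or $k=t$ and $\delta_t$ increments $c$.

If $\delta_t$ decrements $c$, then (C4) supplies a member of $N_c(t)$ that has the flag. If $\delta_t$ tests $c$ for zero, then $N_c(t)$ is empty by (C3). Thus the values $\nu_c(t)=|N_c(t)|$ make the path a lossy $z$-recurrent computation, and $z\in H$ by Lemma 2.

Conversely, let $z\in H$, and take the exact computation $\delta_0\delta_1\cdots$ of Lemma 2. The agents act according to $P$, and agent $i$ announces $\delta_t$ at checkpoint $t$. Suppose that $\delta_k$ raises counter $c$ to the value $h$. Then tooth $k$ has colour $c$ from checkpoint $k+1$ up to and including the first checkpoint $t>k$ at which $\delta_t$ lowers $c$ from $h$, and at that checkpoint it sets $\mathit{quit}$. If there is no such checkpoint, it keeps the colour. In all other cases the colour is 0.

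At checkpoint $t$ there is one tooth of colour $c$ for each of the values $1,\dots,\nu_c(t)$. Conditions (C1)–(C3) follow. For (C4), use a run with observations $xu^kvw^\omega$. Here $k$ is the quitting tooth if a decrement is currently announced, and is arbitrary otherwise. Such a run exists by the definition of a comb, and agent $i$ observes $\xi$ on it.

To compute their labels, the agents need only their automata, their position in an ultimately periodic sequence, and, for a tooth, the bounded pair $(c,h)$. Since $P$ is finite-state, so is the realization. ∎

### 5.4 Thin Chains

We now store counters as unit weights on the views of a forest. One branch of the forest, the *leader*, runs $M$. To change a counter, it sends a unit of flow through its component. Flow is conserved at every local state, so the total weight changes by exactly the right amount, whatever the shape of the component.

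To check conservation, an agent must list the views of the forest in which its local state occurs. The specification forces this list to be correct, with no view omitted, repeated or invented.

**Proposition 4.** *If $E$ has long thin chains, then the conclusion of Theorem 1(b) holds for $E$. Moreover, $\psi_z$ can be taken to be the conjunction of $\mathrm{Honest}$ and an LTL formula.*

**Proof:** Fix $G$ and $d$ as in Definition 3. By the pigeonhole principle, we can also fix $F_0\subseteq\Sigma$ and $o^*\in F_0$ with the following property. There are $(G,d)$-forests whose set of one-letter views is $F_0$, and which have arbitrarily large $G$-components containing a view that begins with $o^*$.

*Records.* A *record* is a description of one view. Its first fields describe the place of the view in a forest:

- a colour $\mathit{col}$ and a parent colour $\mathit{par}$, both in $\{1,\dots,(nd)^2\}$;
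- a last observation $\mathit{obs}\in\Sigma$, a set $B\subseteq S$ and a tuple of choices $\alpha$;
- a set $\mathit{Next}\subseteq\Sigma$ such that $\mathrm{post}(B,\alpha,o)\neq\emptyset$ for all $o\in\mathit{Next}$.

The other fields describe the simulation. They are a transition $\delta$ of $M$, a letter $\mathit{heir}\in\Sigma$, bits $\mathit{lead}$, $\mathit{in}_c$ and $\mathit{out}_c$, and numbers $\mathit{flow}_{c,i}\in\{-1,0,1\}$, for $c=1,2$ and $i\in G$. They must satisfy:

**(R1)** $\mathit{out}_c-\mathit{in}_c-\mathit{lead}\cdot\Delta_c(\delta)=\sum_{i\in G}\mathit{flow}_{c,i}$.

**(R2)** If $\delta$ carries $\mathit{zero}_c$, then $\mathit{in}_c=0$.

**(R3)** If some $\mathit{out}_c$ is 1, or if $\mathit{lead}=1$ and $\delta$ does not enter $q_h$, then $\mathit{heir}\in\mathit{Next}$.

A record is *initial* if $B=I\cap O^{-1}(\mathit{obs})$, both $\mathit{in}_c$ are 0, $\delta$ starts in $q_0$, and $\mathit{lead}=1$ just when $\mathit{obs}=o^*$.

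A record $R'$, whose fields we mark with primes, *follows* a record $R$ if

- $\mathit{par}'=\mathit{col}$ and $B'=\mathrm{post}(B,\alpha,\mathit{obs}')$;
- $(\mathit{lead}',\mathit{in}'_1,\mathit{in}'_2)$ equals $(\mathit{lead},\mathit{out}_1,\mathit{out}_2)$ if $\mathit{obs}'=\mathit{heir}$, and equals $(0,0,0)$ otherwise;
- if $\mathit{lead}'=1$, then $\delta'$ starts where $\delta$ ends.

*The specification.* Labels are sets of records, and only the labels of the agents in $G$ matter. If these labels have exactly one record in common at a point, we call it the *current record*. We use the conditions below, each of which is false if a record that it mentions does not exist.

- $\mathit{ok}$: the fields $\mathit{obs}$ and $\alpha$ of the current record are the actual joint observation and tuple of choices.
- $\mathit{initial}$: the current record is initial.
- $\mathit{follows}$: the current record at the next instant follows the present one.
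- $\mathit{stay}$: the next joint observation belongs to the set $\mathit{Next}$ of the current record.
- $\mathit{toheir}$: the next joint observation is the heir of the current record.
- $\mathit{load}$ and $\mathit{go}$: the current record has the named transition.

Besides $\mathrm{Honest}$, the formula $\psi_z$ asserts the following.

**(T1)** At all times and for each $i\in G$, the records in the label of $i$ have distinct colours and the same transition. For each $c$, their values $\mathit{flow}_{c,i}$ sum to zero.

**(T2)** Let $i\in G$. If $i$ observes $a$ at time 0, then $R\mapsto\mathit{obs}(R)$ is a bijection from its label onto $\{o\in F_0:o_i=a\}$. If $i$ has label $Y$ at some instant, and has observation $a$ and label $Y'$ at the next, then $R'\mapsto(\mathit{par}(R'),\mathit{obs}(R'))$ is a bijection from $Y'$ onto
$$\{(\mathit{col}(R),o):R\in Y,\ o\in\mathit{Next}(R),\ o_i=a\}.\tag{2}$$

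**(T3)** If the first joint observation is in $F_0$, then
$$\mathit{ok}\wedge\mathit{initial}\wedge\big((\mathit{stay}\wedge{\bigcirc}\mathit{ok}\wedge\mathit{follows})\;U\;\neg\mathit{stay}\big).$$

**(T4)** If the first joint observation is $o^*$ and $\mathit{toheir}\;U\;\mathit{go}$ holds, then $\mathrm{Count}_z$ holds.

There are finitely many records, so all of these are LTL formulae.

*From a realization to a computation.* Suppose that a labelled protocol $(P,\lambda)$ realizes $\psi_z$. Write $R(u)$ for the current record at view $u$. Let $F$ be the least set that contains $F_0$, and contains $uo$ whenever $u\in F$ and $o\in\mathit{Next}(R(u))$.

Induction using (1) and (T3) shows that each $u\in F$ lies in $V(P)$ and satisfies $\mathit{ok}$, that its record has $B=B_P(u)$, and that this record is initial or follows that of its parent. In the inductive step, the condition on $\mathit{Next}$ guarantees that a run through $uo$ exists, and $\mathit{stay}$ holds on that run up to and including $u$. The set $F$ is finite, since an infinite branch would give a run on which $\mathit{stay}$ always holds, contrary to (T3).

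We claim that for each $i\in G$ and each local state $y$ of $i$ that occurs,
$$u\mapsto R(u)\ \text{ is a bijection from }\{u\in F:u_i=y\}\text{ onto }\lambda_i(y).\tag{3}$$
For $|y|=1$ this follows from (T2) and $\mathit{ok}$. Assume it for $y$, and suppose that $ya$ occurs. The members of $F$ with local state $ya$ are the words $uo$ with $u\in F$, $u_i=y$, $o\in\mathit{Next}(R(u))$ and $o_i=a$. By the induction hypothesis and the distinctness of colours, the map $uo\mapsto(\mathit{col}(R(u)),o)$ takes them bijectively onto the set (2). This map is the composite of $uo\mapsto R(uo)$ with the bijection of (T2). This proves (3).

Let $C$ be a $G$-component of $F$. By (3) and (T1), all its records have the same transition $\delta$. For each $i\in G$, the set $C$ is a union of $\sim_i$-classes of $F$, and the values $\mathit{flow}_{c,i}$ cancel on each class. Summing (R1) therefore gives
$$\sum_C\mathit{out}_c=\sum_C\mathit{in}_c+\Delta_c(\delta)\sum_C\mathit{lead}.\tag{4}$$

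The views with $\mathit{lead}=1$ form a single branch starting at $o^*$. Their transitions $\delta_0\delta_1\cdots$ form a path from $q_0$. By (R3) and the finiteness of $F$, this path ends in $q_h$. By (T4), applied to a run along the branch, it has exactly $z$ loads.

We next show that a component $C$ without a leader carries no weight. By perfect recall, the descendants of $C$ in $F$ at any later time form a union of components, again without a leader. By (4), their total $\mathit{out}_c$ equals their total $\mathit{in}_c$. By (R3) and the definition of following, this total is passed on unchanged to the next time. Eventually there are no descendants, so the total is zero.

Let $\nu_c(t)$ be the sum of $\mathit{in}_c$ over the views of $F$ at time $t$. While the leader exists, all this weight lies in its component. We have $\nu_c(0)=0$, and (4) gives $\nu_c(t+1)=\nu_c(t)+\Delta_c(\delta_t)$. If $\delta_t$ carries $\mathit{zero}_c$, then (R2) applies throughout the leader's component, so $\nu_c(t)=0$. The path is therefore an exact computation, and $z\in H$.

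*From a computation to a realization.* Let $z\in H$, and take an exact halting computation with $z$ loads and $T$ transitions. Choose a protocol $P$ and a $(G,d)$-forest $F$ with one-letter views $F_0$, having a $G$-component $C$ of size greater than $T|\Sigma|^T$ that contains a view $u^0$ beginning with $o^*$.

Let $m$ be the length of the views in $C$, and delete all longer views from $F$. Since $|C|\leq|\Sigma|^m$, we have $m>T$. A word of length $m-T$ has at most $|\Sigma|^T$ extensions in $C$. So there are $u^1,\dots,u^T\in C$ such that $u^0,\dots,u^T$ have distinct prefixes of length $m-T$.

Consider the graph on $F$ whose edges are the relations $\sim_i$ with $i\in G$. A ball of radius two in this graph has at most $(nd)^2$ elements. We can therefore colour $F$ greedily so that distinct views at distance at most two have different colours. Fill in the fields $\mathit{col}$, $\mathit{par}$, $\mathit{obs}$, $B$, $\alpha$ and $\mathit{Next}$ of each record $R(u)$ according to this colouring, $P$ and $F$. The parent colour of a one-letter view is arbitrary.

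Pad the computation at the front with $m-T$ skips, and write it as $\delta_0\cdots\delta_{m-1}$, with values $\nu_c(t)\leq T$. All views at time $t$, that is, of length $t+1$, receive the transition $\delta_t$. The prefixes of $u^0$ are the leaders. For $1\leq k\leq T$, the prefix of $u^k$ at a time $t\geq m-T$ has $\mathit{in}_c=1$ iff $k\leq\nu_c(t)$, and $\mathit{out}_c=1$ iff $k\leq\nu_c(t+1)$. All other weights are zero.

The heir of a proper prefix of $u^0$ is the next letter of $u^0$. The heir of a proper prefix of $u^k$ of length at least $m-T$ is the next letter of $u^k$. Other heirs are arbitrary. Then each record follows that of its parent, and (R2) holds. So does (R3), because the computation ends in $q_h$ with empty counters.

Suppose that $\delta_t$ changes counter $c$ by $\varepsilon=\pm1$. At time $t$, the left side of (R1) is $-\varepsilon$ at the leader, $\varepsilon$ at the prefix of one $u^k$ with $k\geq1$, and zero elsewhere. These two views are connected in $F$, since $C$ is connected and the agents have perfect recall. Take a shortest path from the first to the second. Consecutive edges of this path belong to different agents. For each edge $v\sim_i v'$, set $\mathit{flow}_{c,i}$ to $-\varepsilon$ at $v$ and to $\varepsilon$ at $v'$. Set all other flows to zero. Then (R1) holds, and the flows cancel on each $\sim_i$-class.

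For $i\in G$, put $\lambda_i(y)=\{R(u):u\in F,\ u_i=y\}$. Conditions (T1) and (T2) hold by construction.

We check that $R(u)$ is the current record at each $u\in F$. Suppose that a record occurs in the labels of all agents in $G$ at $u$. For each $i\in G$, it is the record of some view $v^i\sim_i u$ in $F$. These views have the same colour and are at distance at most two from one another, so they are a single view $v$. Then $v_G=u_G$, and so $v=u$.

Condition (T3) now holds because every run eventually leaves $F$. A run satisfying the hypothesis of (T4) follows $u^0$ at least until $\mathit{go}$, so (T4) holds as well.

Finally, make $P$ constant on local states longer than $m$, and give the agents outside $G$ empty labels. This does not affect $F$ or its records, and all labels are empty beyond length $m$. The realization is then finite-state. ∎

Theorem 1(b) follows from Theorem 2 and Propositions 3 and 4.

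## 6 Discussion

### 6.1 Purely Temporal Specifications

The knowledge operator in Theorem 1(b) cannot always be removed. The environment of Example 2(a) is hierarchical, so LTL synthesis is decidable there [18, 13]. However, in the deterministic regime the formulae of Proposition 4 are in LTL. This gives a classification for ordinary distributed synthesis in the absence of combs.

**Corollary 1.** *Consider the deterministic regime, and let $E$ be a finite environment with no comb. Realizability of LTL formulae in $E[\Gamma]$ is decidable for every $\Gamma$ iff $E$ has finite width.*

**Proof:** If the width is finite, apply Theorem 1(a). Otherwise $E$ has long thin chains by Theorem 2, and Proposition 4 applies. ∎

The hypothesis holds whenever the number of views sharing a local state is bounded over all protocols. In Example 2(b), for instance, one signal whose delay is uncertain by one step already makes LTL synthesis undecidable.

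### 6.2 Recognizing Finite Width

The algorithm of Section 4 needs no bound on the width, since it finds one whenever one exists. For deterministic protocols, this search cannot be replaced by a terminating test.

**Proposition 5.** *In the deterministic regime, the set of environments of finite width is r.e.-complete, already for two agents.*

**Proof:** The enumeration in Section 4 shows that the set is r.e. For hardness we use Berger's theorem [1], by which the finite sets of Wang tiles that do not tile the plane form an r.e.-complete set.

Given a set of tiles, modify Example 2(b) so that the actions of both agents are tiles. Call a run *prompt* if the two bits change together, and *late* otherwise. From the time at which both bits are 1, the environment checks that each agent's successive tiles match vertically. It also checks that the two current tiles match horizontally, with agent 2 on the left in a prompt run and on the right in a late run. After the first mismatch, both agents observe forever an error signal, which tells them whether the run was prompt or late.

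A view containing an error is determined by either agent's local state, so it forms a cell by itself. The error-free cells are segments of the chain of Example 2(b).

Assign column $2t-1$ to agent 2 when its bit changes at time $t$, and column $2t$ to agent 1 when its bit changes at time $t$. On error-free local states, a deterministic protocol places one tile in each started column at each time. The $p$th view of the chain compares columns $p$ and $p+1$, from time $\lfloor p/2\rfloor+1$ on.

If the tiles tile the plane, the agents can follow a tiling. No error occurs, and the width is infinite. Conversely, suppose that a cell at time $m$ has at least $4N$ views, where $N\geq3$. Its first $N$ views have $p\leq2m+1-3N$, so they have passed all checks at times $m-N,\dots,m-1$. This gives a tiling of an $N\times N$ square. By compactness, infinite width implies a tiling of the plane. ∎

### 6.3 Knowledge-Based Programs

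A *knowledge-based program* [7] gives each agent $i$ a list of clauses "**if** $\varphi$ **do** $a$". Each test $\varphi$ is a Boolean combination of formulae $K_i\varphi'$, where $\varphi'$ may contain temporal operators. As in [12], a joint protocol *implements* the program if, at each of its points, each agent's choice is exactly the set of actions whose tests hold.

**Corollary 2.** *In either regime, the existence of an implementation of a knowledge-based program with temporal tests in $E[\Gamma]$ is decidable for every $\Gamma$ iff $E$ has finite width.*

**Proof:** For an action $b=(a,\gamma)$ of agent $i$, let $\mathrm{may}_i(b)$ be $L_i{\bigcirc}(\mathrm{did}_i(a)\wedge\mathrm{said}_i(\gamma))$. This formula holds just when $b$ belongs to the agent's current choice. Let $\varphi_{i,b}$ be the disjunction of the tests for $b$. As in [12, Section 5.2], a protocol implements the program iff it realizes $\Box\bigwedge_{i,b}(\varphi_{i,b}\leftrightarrow\mathrm{may}_i(b))$. So finite width gives decidability.

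Conversely, given $\psi$, give each agent $i$, for each of its actions $b$, the clause
$$\textbf{if }\ \mathrm{may}_i(b)\wedge K_i(\mathit{first}\to\psi)\ \textbf{ do }\ b,$$
where $\mathit{first}$ says that no action has yet been recorded. A protocol that realizes $\psi$ implements this program. For a protocol that does not, there is an initial point at which no test holds, whereas choices are nonempty. The implementations are therefore exactly the realizations of $\psi$, and Theorem 1(b) applies. ∎

## 7 Conclusion

With synchronous perfect recall and private outputs, synthesis from knowledge-based specifications is decidable in a finite environment exactly when common knowledge leaves a bounded number of joint observation histories open. Every decidable case reduces to synthesis for a single agent.

Several questions remain. For LTL specifications, Corollary 1 does not cover environments with combs. These include both the decidable hierarchical examples and the undecidable examples of Pnueli and Rosner, so a classification of them needs a finer parameter than width. The set of outputs in Theorem 1(b) depends on the environment, and we do not know whether one bit per agent and step always suffices. Finally, our arguments use synchrony throughout. Under asynchronous perfect recall a single cell may be infinite, and it is not clear what should take the place of width.

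## References

1. R. Berger. The undecidability of the domino problem. *Memoirs of the AMS* 66, 1966.
2. D. Berwanger, Ł. Kaiser and B. Puchala. A perfect-information construction for coordination in games. In *Proc. FSTTCS*, 2011.
3. D. Berwanger and A. B. Mathew. Infinite games with finite knowledge gaps. *Information and Computation* 254, 2017. arXiv:1411.5820.
4. D. Berwanger, A. B. Mathew and R. Ramanujam. A retraction theorem for distributed synthesis. arXiv:1604.07564, 2016.
5. D. Berwanger, A. B. Mathew and M. van den Bogaard. Hierarchical information and the synthesis of distributed strategies. *Acta Informatica* 55, 2018. arXiv:1506.03883.
6. B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak and N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.
7. R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi. *Reasoning about Knowledge*. MIT Press, 1995.
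8. B. Finkbeiner and S. Schewe. Uniform distributed synthesis. In *Proc. LICS*, 2005.
9. J. Y. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. *Journal of the ACM* 37, 1990.
10. R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.
11. R. van der Meyden and N. V. Shilov. Model checking knowledge and time in systems with perfect recall. In *Proc. FSTTCS*, 1999.
12. R. van der Meyden and M. Y. Vardi. Synthesis from knowledge-based specifications. arXiv:1307.6333, 2013. Extended abstract in *Proc. CONCUR*, 1998.
13. R. van der Meyden and T. Wilke. Synthesis of distributed systems from knowledge-based specifications. In *Proc. CONCUR*, 2005.
14. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
15. A. Nayyar, A. Mahajan and D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Transactions on Automatic Control* 58, 2013.
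16. G. L. Peterson and J. H. Reif. Multiple-person alternation. In *Proc. FOCS*, 1979.
17. A. Pnueli and R. Rosner. On the synthesis of a reactive module. In *Proc. POPL*, 1989.
18. A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. In *Proc. FOCS*, 1990.
19. A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science* 88, 1991.
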